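# Optimal Regret for Adversarial Bandits with Arm-Dependent Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial bandits in which the delay of the feedback depends on the arm played, and show that the regret against an arm can be bounded using only the delays of that arm. With $K$ arms and $T$ rounds, a single algorithm has expected regret
$$O\Big(\sqrt{KT}+\sqrt{D_i\ln(K+D_i/T)}+K\ln^3T\Big)$$
against every arm $i$, where $D_i$ is the total delay of arm $i$. The algorithm is told nothing about the delays, and the other arms may never report their losses. The first two terms, including the logarithm, are optimal among algorithms with regret $O(\sqrt{KT})$ against undelayed arms. Earlier bounds in terms of the comparator's delays (van der Hoeven and Cesa-Bianchi, 2022) require full information or side information about the missing losses. We also prove a high-probability bound, a small-loss bound, and a bound for bandits with expert advice.

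The algorithms run mirror descent over copies of each arm that have different deadlines. A loss is divided by the weight that its copy has when the loss is processed, which turns the cost of delay into a bias on the comparator's coordinate.

## 1 Introduction

We study the adversarial multi-armed bandit problem (Auer et al., 2002) with delayed feedback. In each of $T$ rounds, a learner plays one of $K$ arms and suffers its loss, but sees that loss only some rounds later. The regret against an arm is the learner's total loss minus the total loss of that arm.

The case where all arms share the same delays is well understood. The regret is $O(\sqrt{KT}+\sqrt{D\ln K})$, where $D$ is the total delay (Zimmert and Seldin, 2020), and this is optimal (Cesa-Bianchi et al., 2019). Often, however, the delay depends on the arm. Different treatments take different times to show an effect, and a poorly configured solver may never finish. A slow and useless arm should not make it harder to compete with a fast and good one.

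Van der Hoeven and Cesa-Bianchi (2022) study adversarial arm-dependent delays. They obtain bounds whose leading terms involve only the losses and delays of the comparator, either with full information or in a bandit model that also reveals how many losses are missing. Without this side information, their bound involves the delays of the other arms. This leaves open whether a learner with ordinary bandit feedback can pay only for the comparator's delays.

We show that it can, with no restriction on the other arms, and we determine the optimal rate. Our results are as follows (see also Table 1).

- For $K$ arms, we prove the bound in the abstract, in a stronger form that lets any set of rounds be left out of $D_i$ at constant cost per round (Theorem 3). The logarithm can be larger than the $\ln K$ of shared delays, and we show that this is necessary (Theorem 4). Other parameter choices give a high-probability bound against adaptive adversaries (Theorem 5) and a small-loss bound (Theorem 6).
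- For bandits with advice from $N$ experts, we obtain regret $O\big(\sqrt{(KT+D_\pi)\ln T\ln(NT)}\big)$ against every expert $\pi$, where $D_\pi$ is the total delay of the arms that $\pi$ recommends (Theorem 7).

**Table 1.** Summary of results. Here $L_i$ is the total loss of arm $i$, and $\ell_t(i)$ and $d_t(i)$ are its loss and delay in round $t$. The notation $\tilde O$ hides logarithms of $T$ and of the confidence level. No upper bound uses prior knowledge of any delay.

| Setting | Regret (this work) | Earlier work |
|---|---|---|
| $K$ arms, in expectation | $O\big(\sqrt{KT}+\sqrt{D_i\ln(K+D_i/T)}+K\ln^3T\big)$, with a lower bound matching the first two terms | depends on the delays of other arms |
| $K$ arms, high probability | $\tilde O\big(\sqrt{KT}+\sqrt{D_i}\big)$ | shared delays |
| $K$ arms, small losses | $\tilde O\big(\sqrt{KL_i}+\sqrt{\sum_t\ell_t(i)d_t(i)}+K+\max_td_t(i)\big)$ | shared delays, or side information |
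| $N$ experts, in expectation | $\tilde O\big(\sqrt{(KT+D_\pi)\ln N}\big)$ | shared delays |

**Techniques.** Each arm is split into copies with geometrically increasing deadlines. A copy treats a loss that misses its deadline as the maximal loss. Copies with longer deadlines get smaller learning rates and smaller initial weights. This uses the multi-scale entropy regularizer of Bubeck et al. (2017), with a scale-dependent initialization of the kind that Chen et al. (2021) use to adapt to an unknown hitting time. Van der Hoeven and Cesa-Bianchi (2022) also use several learning rates per arm. The regularizers we add to the entropy come from Zimmert and Seldin (2020) and Foster et al. (2016).

Our estimator divides a loss by the current weight of its copy, clipped from below at half the weight at the time of play. Li et al. (2019) divide by the current probability to handle unknown shared delays, and Jin et al. (2022) divide by the larger of the two probabilities. Our observation is that dividing by the current weight removes the learner's delays from the analysis, provided that no weight halves within its own deadline. This one-sided condition can be checked separately for each copy, because a copy loses weight only through its own losses.

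**Related work.** Variable shared delays are also studied by Thune et al. (2019), who introduce the skipping of long delays, and by György and Joulani (2021), who prove high-probability and data-dependent bounds. Levy et al. (2025) treat contextual bandits with shared delays. For stochastic bandits, Manegueu et al. (2020) study arm-dependent delays, Lancewicki et al. (2021) allow the delay to depend on the reward, and Schlisselberg et al. (2025) study the case where the delay is itself the payoff. Our model allows any dependence between losses and delays, and any variation over time.

## 2 Preliminaries

We assume $K\ge2$ and $T\ge\max\{K,4\}$, with $T$ known. In round $t$, the adversary chooses a loss $\ell_t(i)\in[0,1]$ and a delay $d_t(i)\in\{0,1,\dots\}\cup\{\infty\}$ for each arm $i$. The learner then draws an arm $I_t$. The pair $(t,\ell_t(I_t))$ is revealed at the end of round $t+d_t(I_t)$, and nothing else is revealed.

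An *oblivious* adversary fixes all losses and delays in advance. An *adaptive* adversary may use the history before round $t$. The adversary is oblivious unless we say otherwise.

**Learning objective.** Let $L_i=\sum_t\ell_t(i)$. The regret against arm $i$ is $R_T(i)=\sum_t\ell_t(I_t)-L_i$. We seek bounds that hold for all arms simultaneously.

**Measures of delay.** Let $D_i=\sum_td_t(i)$. For a real number $\beta\ge1$, define
$$\Psi_i(\beta)=\sum_t\min\Big\{1,\frac{d_t(i)}\beta\Big\},\qquad
\Phi_i(\beta)=\big|\{t:d_t(i)>\beta\}\big|+\frac1\beta\sum_{s:\,d_s(i)\le\beta}\ \sum_{t=s+1}^{s+d_s(i)}\ell_s(i)\ell_t(i).$$
Throughout, terms for rounds outside $[T]=\{1,\dots,T\}$ are omitted from sums. For every $U\subseteq[T]$,
$$\Phi_i(\beta)\le\Psi_i(\beta)\le|U|+\frac1\beta\sum_{t\notin U}d_t(i).\tag{1}$$

**Other notation.** We write $\Delta$ for the probability simplex over the relevant index set. For a regularizer $\psi$, the Bregman divergence is $\mathrm{Br}(u,x)=\psi(u)-\psi(x)-\langle\nabla\psi(x),u-x\rangle$. The symbol $\mathbb E_t$ denotes expectation given everything before the learner's draw in round $t$, including $\ell_t$ and $d_t$. Constants in $O(\cdot)$ are absolute.

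## 3 Optimal Regret for the Multi-armed Setting

A natural first attempt is to fix a deadline $\beta$, replace late losses by $1$, and run an algorithm for the shared delay $\beta$. Up to logarithms, this gives regret $\sqrt{KT}+\sqrt{\beta T}+D_i/\beta$. The best $\beta$ depends on the comparator, and even that choice gives only $T^{2/3}$ when $D_i=T$. We use two ideas to do better.

**First idea: copies with deadlines.** Fix integers $1\le\beta_0<\dots<\beta_{J-1}$. A *copy* is a pair $a=(i,j)$ of an arm and a level, and its deadline is $\beta_a=\beta_j$. There are $n=KJ$ copies. The cost and waiting time of copy $a$ in round $t$ are
$$c_t(a)=\begin{cases}\ell_t(i)&\text{if }d_t(i)\le\beta_a,\\1&\text{otherwise,}\end{cases}\qquad e_t(a)=\min\{d_t(i),\beta_a\}.$$
If the learner plays copy $A_t$, it knows $c_t:=c_t(A_t)$ at the end of round $t+e_t(A_t)$. It then *settles* the play by making an update. Until that update, the play is *pending*. Since $c_t\ge\ell_t(I_t)$, it suffices to bound the total cost.

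We use the regularizer $\psi(x)=\sum_a\psi_a(x(a))$, where
$$\psi_a(w)=\kappa_aw\ln w+\varphi_a(w),\qquad\kappa_a=64\beta_a,$$
and $\varphi_a$ is a convex function chosen later. We also write $\kappa_j=64\beta_j$.

**Second idea: dividing by the current weight.** The usual estimator divides a loss by the probability at the time of play. Its analysis has a drift term for each delayed play, including plays of slow arms. If we divide by the weight at settlement, the loss that mirror descent assigns to the learner equals the learner's actual cost. The estimator is then biased, but only the comparator's bias needs a sharp bound. Algorithm 1 does this, with an offset $\varepsilon_a$ in the denominator as in Neu (2015).

> **Algorithm 1: Mirror descent with deadlines**
>
> **Input:** deadlines $\beta_j$, functions $\varphi_a$, offsets $\varepsilon_a\ge0$, and positive initial weights $x_1\in\Delta$.
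>
> Set $x=x_1$. In each round $t$:
>
> 1. Set $p_t=x$, draw a copy $A_t\sim p_t$, and play its arm. Store $y_t=p_t(A_t)+\varepsilon_{A_t}$.
> 2. At the end of the round, take in any order the pending plays $s$ whose loss has arrived or for which $t=s+\beta_{A_s}$. Settle each by
> $$g_s=\frac{c_s}{\max\{x(A_s)+\varepsilon_{A_s},\ y_s/2\}},\qquad x\leftarrow\arg\min_{x'\in\Delta}\ g_s\,x'(A_s)+\mathrm{Br}(x',x).$$

There are at most $T$ updates, and each is a separable convex problem over the simplex. All our parameter choices satisfy the following condition for some $\theta\le1/16$:
$$\psi_a''\text{ is nonincreasing},\qquad(w+\varepsilon_a)^2\,\psi_a''(w)\ge1/\theta\quad\text{for all }a\text{ and }w\in(0,1].\tag{2}$$

One of our results restarts the algorithm, so we analyze a general *run*. A run starts at some round with weights $x_1$. It is halted at the end of round $T$, or earlier after some settlement, by a rule that depends on the observed past. Let $P$ be its set of rounds. Whether $t\in P$ is determined before the draw in round $t$.

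For a settled play $s$, let $\bar x_s$ be the weight of $A_s$ just before its settlement. Define
$$G(a)=\sum_{s\text{ settled}:\,A_s=a}g_s,\qquad z_t(a)=\frac{\mathbb 1\{t\in P,\,A_t=a\}\,c_t(a)}{p_t(a)+\varepsilon_a}.$$
Thus $G(a)$ is the total estimated cost of copy $a$, and $z_t(a)$ is the usual estimator. The first lemma bounds the learner's cost without any term for the learner's delays.

**Lemma 1.** *Suppose (2) holds. Even against an adaptive adversary, with probability at least $1-nTe^{-1/(4\theta)}$, every $u\in\Delta$ satisfies*
$$\sum_{t\in P}c_t\le\langle u,G\rangle+\mathrm{Br}(u,x_1)+\langle u,\kappa\rangle+\sum_{s\text{ settled}}\frac{g_s^2}{\psi''_{A_s}(\bar x_s)}+\sum_a\Big(\varepsilon_aG(a)+\kappa_a\varepsilon_a+\frac1\theta\Big).$$

The second lemma shows that the bias of a copy comes only from pairs of its own plays that are pending together.

**Lemma 2.** *Suppose (2) holds. Every copy $a=(i,j)$ always satisfies $G(a)\le2\sum_tz_t(a)$ and*
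$$G(a)\le\sum_tz_t(a)+\frac4{\kappa_a}\sum_{s<t\le s+e_s(a)}z_s(a)z_t(a).\tag{3}$$
*If the adversary is oblivious, then $\mathbb E[G(a)]\le L_i+2\Phi_i(\beta)$ for every $\beta\in[1,\beta_j]$.*

### 3.1 Optimal expected regret

Let $B\in[\sqrt{KT},T]$ be the regret we are willing to accept against an undelayed arm. We set
$$\beta_j=16^j\Big\lceil\frac B{\ln(2K)}\Big\rceil,\quad x_1(i,j)\propto64^{-j},\quad\varphi_{(i,j)}(w)=-2^{j+2}\sqrt{Tw},\quad\varepsilon_a=\frac{256\ln^2T}T,\tag{4}$$
and take levels up to the first one with $\beta_j\ge T$. With these rates, the main terms paid for all levels form geometric series, so the number of levels does not enter the leading terms of the regret.

**Theorem 3.** *With parameters (4), Algorithm 1 satisfies the following for every arm $i$ and every $U\subseteq[T]$. With $D=\sum_{t\notin U}d_t(i)$,*
$$\mathbb E[R_T(i)]=O\Big(B+|U|+\sqrt{D\ln(K+D/B^2)}+K\ln^3T\Big).$$

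Taking $B=\sqrt{KT}$ and $U=\emptyset$ gives the bound in the abstract. The set $U$ is used only in the analysis. In particular, each loss of the comparator that never arrives adds only a constant to the regret.

**Lower bound.** Suppose all arms have delay $d$, and $d\ln K$ is at most a constant multiple of $T$. Then every algorithm has worst-case regret $\Omega(\sqrt{KT}+\sqrt{dT\ln K})$ (Cesa-Bianchi et al., 2019). The next theorem shows that the term $D/B^2$ inside our logarithm is also necessary, even when the delays are known.

**Theorem 4.** *Let $d\ge1$ be an integer, and set $b=d+1$ and $m=\lfloor T/b\rfloor$. Let $B>0$ be such that $\Lambda=\ln(b\sqrt m/B)$ lies in $[3,m]$. Consider the instances in which arm 2 always has delay $d$ and all other arms have delay $0$. If an algorithm has $\mathbb E[R_T(1)]\le B$ on all these instances, then on one of them*
$$\mathbb E[R_T(2)]\ge\frac{b\sqrt{m\Lambda}}{82}=\Omega\big(\sqrt{dT\Lambda}\big).$$

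The proof adapts the trade-off between regrets to different experts (Even-Dar et al., 2008; Koolen, 2013) to blocks of $d+1$ rounds.

Now suppose $d\ln(K+dT/B^2)$ is at most a small constant times $T$. By the two lower bounds, any algorithm with regret $O(B)$ against undelayed arms has worst-case regret
$$\Omega\Big(\sqrt{KT}+\sqrt{dT\ln(K+dT/B^2)}\Big)$$
against an arm of delay $d$. Theorem 3 matches this up to a constant factor when $T\ge K\ln^6T$ and $B$ is at most of this order. This includes the choice $B=\sqrt{KT}$.

### 3.2 High-probability regret

For a high-probability bound, we enlarge the offsets so that both sums in (3) concentrate. Given $\delta\in(0,1)$, let $\iota=\ln(T/\delta)$ and set
$$\beta_j=2^j\lceil\sqrt{KT}\rceil,\qquad x_1(i,j)\propto4^{-j},\qquad\varphi_a=0,\qquad\varepsilon_a=16\iota/\kappa_a,\tag{5}$$
again taking levels up to the first one with $\beta_j\ge T$.

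**Theorem 5.** *With parameters (5) and an adaptive adversary, Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$R_T(i)=O\big(\iota\sqrt{KT}+\iota\beta+\Psi_i(\beta)\big)\qquad\text{for all arms }i\text{ and all }\beta\ge1.$$
*In particular, $R_T(i)=O(\iota\sqrt{KT}+\sqrt{\iota D_i})$.*

### 3.3 Small-loss regret

To replace $T$ by the comparator's loss, we use the log-barrier and restart when the settled cost becomes large. Let $J=\lceil\log_2T\rceil+1$. Run $k=0,1,\dots$ uses
$$\frac1{\gamma_k}=2^k\lceil16\ln T\rceil,\quad\beta_j=\frac{2^jK}{\gamma_k},\quad x_1(i,j)\propto2^{-j},\quad\varphi_a(w)=-\frac{\ln w}{\gamma_k},\quad\varepsilon_a=0.\tag{6}$$
It is halted as soon as the total cost of its settled plays exceeds $n\ln T/\gamma_k^2$. The next run starts in the following round and ignores all earlier plays.

**Theorem 6.** *For every arm $i$ and every $\beta\ge1$, the restarted algorithm satisfies*
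$$\mathbb E[R_T(i)]=O\Big(\sqrt{KL_i}\,\ln T+K\ln^3T+\beta\ln^2T+\Phi_i(\beta)\Big).$$

The bound in Table 1 follows by taking $\beta=1+\max_td_t(i)+\sqrt{\sum_t\ell_t(i)d_t(i)}$.

For example, suppose the loss is a running time, so that $d_t(i)=\lceil H\ell_t(i)\rceil$ for a maximal running time $H$. If some arm always has loss at most $\mu$, and $d=\lceil H\mu\rceil$, then the regret against it is $\tilde O(\sqrt{K\mu T}+\mu\sqrt{dT}+K+d)$. Here $H$ enters only through that arm's own running time. This is an adversarial counterpart of the delay-as-cost results of Schlisselberg et al. (2025).

## 4 Near-Optimal Regret for the Expert Advice Setting

Now there are $N\ge2$ experts. At the start of round $t$, expert $\pi$ reveals a distribution $\xi_t^\pi$ over the arms. The advice, losses and delays are fixed in advance. This covers contextual bandits with a finite policy class. Define
$$L_\pi=\sum_{t,i}\xi_t^\pi(i)\ell_t(i),\qquad D_\pi=\sum_{t,i}\xi_t^\pi(i)d_t(i),\qquad\Psi_\pi(\beta)=\sum_{t,i}\xi_t^\pi(i)\min\Big\{1,\frac{d_t(i)}\beta\Big\},$$
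with $0\cdot\infty=0$, and let $R_T(\pi)=\sum_t\ell_t(I_t)-L_\pi$.

We keep weights on pairs $(\pi,j)$ of an expert and a level. The probability of an arm is now a sum over many experts, which causes two difficulties.

**Rounding the waiting times.** Many old losses of other experts may arrive together and lower the probability of an arm whose play is pending. To spread them out, we round waiting times up to powers of two. The plays settled during any $e+1$ consecutive rounds then come from a fixed set of $O((e+1)\ln T)$ rounds.

**Stability on average.** Requiring every expert's weight to be stable would cost an extra factor $\sqrt{\ln N}$. We instead control only the total weight behind each arm, by an induction over time. The same induction compares the current weights with earlier weights that do not depend on the pending plays.

> **Algorithm 2: Mirror descent with deadlines and expert advice**
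>
> **Parameters:** $\beta_0$ is the least element of $\{1,2,4,\dots\}$ that is at least $\sqrt{KT\ln T/\ln(NT)}$. Set $\beta_j=2^j\beta_0$, up to the first level with $\beta_j\ge T$. Set $\kappa_j=64\beta_j$, $\varepsilon_j=8\ln T/\beta_j$, and $\psi(x)=\sum_{\pi,j}\kappa_jx(\pi,j)\ln x(\pi,j)$.
>
> Set $x=x_1$, where $x_1(\pi,j)\propto4^{-j}$. In each round $t$:
>
> 1. Draw $(\pi_t,j_t)\sim x$ and play $I_t\sim\xi_t^{\pi_t}$. Define the function $Y_t(x')=\sum_\pi x'(\pi,j_t)\xi_t^\pi(I_t)+\varepsilon_{j_t}$, and store $y_t=Y_t(x)$.
> 2. A play $s$ is due at the end of round $s+\bar e_s(I_s,j_s)$, where $\bar e_s(i,j)$ is the least element of $\{0,1,2,4,\dots,\beta_j\}$ that is at least $\min\{d_s(i),\beta_j\}$. Settle each due play, with cost $c_s=c_s(I_s,j_s)$ as in Section 3, by
> $$g_s=\frac{c_s}{\max\{Y_s(x),\,y_s/2\}},\qquad v_s(\pi,j)=g_s\,\xi_s^\pi(I_s)\,\mathbb 1\{j=j_s\},$$
> $$x\leftarrow\arg\min_{x'\in\Delta}\ \langle x',v_s\rangle+\mathrm{Br}(x',x).$$

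**Theorem 7.** *For every expert $\pi$ and every $\beta\ge1$, Algorithm 2 satisfies*
$$\mathbb E[R_T(\pi)]=O\Big(\sqrt{KT\ln T\ln(NT)}+\beta\ln(NT)+\Psi_\pi(\beta)\ln T\Big).$$
*In particular, $\mathbb E[R_T(\pi)]=O\big(\sqrt{(KT+D_\pi)\ln T\ln(NT)}\big)$.*

Up to factors of $\ln T$, this is the rate known for shared delays (Levy et al., 2025), with the total delay replaced by that of the comparator.

## 5 Conclusion

With ordinary bandit feedback and no knowledge of the delays, a learner can compete with every arm at a cost that depends only on that arm's delays. For $K$ arms and $T\ge K\ln^6T$, our expected regret bound is optimal up to a constant factor in the sense of Section 3.1.

Two questions remain. The first is whether the additive term in Theorem 3 can be removed, and what the right logarithmic factors are in Theorems 5–7. The second is whether Theorem 7 holds for adaptively chosen advice. Our proof uses that the advice in a round is independent of the plays pending at that time.

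## Appendix A: Omitted details for Section 3

We begin with the effect of a single update.

**Lemma 8.** *Suppose (2) holds, and a play of copy $a$ is settled with estimate $g$, changing the weights from $x$ to $x'$. Then:*

1. *$x'(a')\ge x(a')$ for every copy $a'\ne a$;*
2. *$x'(a)+\varepsilon_a\ge\big(1-\min\{g/\kappa_a,\theta\}\big)\big(x(a)+\varepsilon_a\big)$;*
3. *$g\,(x(a)-u(a))\le\mathrm{Br}(u,x)-\mathrm{Br}(u,x')+g^2/\psi_a''(x(a))$ for every $u\in\Delta$ with $\psi(u)<\infty$.*

*Proof.* The derivative of each coordinate of $\psi$ tends to $-\infty$ at $0$, so $x'$ has positive entries. Hence there is a multiplier $\nu$ such that, for all $a'$,
$$\psi_{a'}'(x'(a'))=\psi_{a'}'(x(a'))-g\,\mathbb 1\{a'=a\}+\nu.$$
If $\nu<0$, every coordinate would strictly decrease, which is impossible. So $\nu\ge0$, which proves the first claim and gives $x'(a)\le x(a)$. Since $\psi_a''$ is nonincreasing,
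$$\psi_a''(x(a))\,\big(x(a)-x'(a)\big)\le\psi_a'(x(a))-\psi_a'(x'(a))\le g.\tag{7}$$

Let $y=x(a)+\varepsilon_a$. Since $\psi_a''(w)\ge\kappa_a/w$, we have $g/\psi_a''(x(a))\le gy/\kappa_a$. Since $g\le1/y$, condition (2) gives $g/\psi_a''(x(a))\le\theta y$. With (7), these prove the second claim.

Finally, the three-point identity gives $g\,(x'(a)-u(a))=\mathrm{Br}(u,x)-\mathrm{Br}(u,x')-\mathrm{Br}(x',x)$. Drop the last term, add $g\,(x(a)-x'(a))$ to both sides, and apply (7). ∎

Consider a moment at which a play $s$ of copy $a$ is pending, and let $x$ be the current weights. Let $Q$ be the set of plays of $a$ that have been settled since $s$ was drawn. Claims 1 and 2, together with $\prod_k(1-r_k)\ge1-\sum_kr_k$ for $r_k\in[0,1]$, give
$$\frac{x(a)+\varepsilon_a}{y_s}\ge1-\sum_{t\in Q}\min\Big\{\frac{g_t}{\kappa_a},\theta\Big\}.\tag{8}$$

### A.1 Proof of Lemma 1

For each copy $a$, define
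$$X_t(a)=\mathbb 1\{t\in P,\,A_t=a\}\min\Big\{\frac2{\kappa_a(p_t(a)+\varepsilon_a)},\ \theta\Big\}.$$
Let $\mathcal E$ be the event that $\sum_{t:\,|t-s|\le\beta_a}X_t(a)\le1/2$ for all $a$ and all $s\in[T]$. Each such sum has at most $3\beta_a$ terms. Each term lies in $[0,\theta]$ and has conditional mean at most $2/\kappa_a$. By Lemma 9 with $\lambda=1/(4\theta)$, the sum is at most $12/64+1/4<1/2$, except with probability $e^{-1/(4\theta)}$. A union bound gives the stated probability. Assume $\mathcal E$ from now on.

*Settled plays.* In (8), every $t\in Q$ is settled at the end of a round in $[s,s+\beta_a]$, so $|t-s|\le\beta_a$. Also $\min\{g_t/\kappa_a,\theta\}\le X_t(a)$, because $g_t\le2/y_t$. Therefore
$$x(A_s)+\varepsilon_{A_s}\ge y_s/2\quad\text{whenever }s\text{ is pending}.\tag{9}$$
So every settled play satisfies $c_s=g_s(\bar x_s+\varepsilon_{A_s})$. Let $x_{\rm end}$ be the final weights. We may assume $\psi(u)<\infty$. Summing claim 3 of Lemma 8 in the order of settlement gives
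$$\sum_{s\text{ settled}}c_s\le\langle u,G\rangle+\mathrm{Br}(u,x_1)-\mathrm{Br}(u,x_{\rm end})+\sum_{s\text{ settled}}\frac{g_s^2}{\psi''_{A_s}(\bar x_s)}+\sum_a\varepsilon_aG(a).\tag{10}$$

*Pending plays.* The plays of $a$ that are pending when the run halts were all drawn within $\beta_a$ rounds of its last round. By (9), each such play $s$ has
$$X_s(a)\ge\min\Big\{\frac1{\kappa_a(x_{\rm end}(a)+\varepsilon_a)},\ \theta\Big\}.$$
On $\mathcal E$, their number is therefore at most $\frac12\big(\kappa_ax_{\rm end}(a)+\kappa_a\varepsilon_a+1/\theta\big)$.

For scalars $v\ge0$ and $w>0$, we have $v\ln(2v/w)-v+w/2\ge0$, and hence $v\ln(v/w)-v+w\ge w/2-v$. Since each $\varphi_a$ is convex, it follows that
$$\mathrm{Br}(u,x_{\rm end})\ge\tfrac12\langle\kappa,x_{\rm end}\rangle-\langle u,\kappa\rangle.$$
Each play costs at most $1$. So the pending plays cost at most $\mathrm{Br}(u,x_{\rm end})+\langle u,\kappa\rangle+\sum_a(\kappa_a\varepsilon_a+1/\theta)$ in total. Adding this to (10) completes the proof. ∎

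### A.2 Proof of Lemma 2

Write $z_t=z_t(a)$. For a settled play $s$ of $a$, let $r=(\bar x_s+\varepsilon_a)/y_s$. Then $g_s=z_s/\max\{r,1/2\}\le2z_s$, which proves the first claim.

For all $r\ge0$,
$$\frac1{\max\{r,1/2\}}\le1+2(1-r)_+.\tag{11}$$
By (8) and $g_t\le2z_t$, we have $(1-r)_+\le(2/\kappa_a)\sum_tz_t$, where the sum is over plays $t$ of $a$ that are settled while $s$ is pending. Hence $g_s\le z_s+(4/\kappa_a)\sum_tz_sz_t$, over the same $t$.

Now sum over $s$. Each unordered pair appears at most once, since only one of its two plays is settled first. If a pair $s<t$ appears, then $s$ is still pending when $t$ is drawn, so $t\le s+e_s(a)$. This proves (3).

Next let the adversary be oblivious. Since $\mathbb E_t[z_t]\le\mathbb 1\{t\in P\}c_t(a)$, conditioning on the later round of each pair gives
$$\mathbb E[G(a)]\le\mathbb E\sum_{s\in P}c_s(a)\Big(1+\frac1{16\beta_j}\sum_{t=s+1}^{s+e_s(a)}c_t(a)\Big)\le\mathbb E\sum_{s\in P}h_s,\tag{12}$$
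where, for any $\beta\in[1,\beta_j]$,
$$h_s=\begin{cases}17/16&\text{if }d_s(i)>\beta,\\[2pt]
\ell_s(i)+\dfrac{\ell_s(i)}{16\beta}\displaystyle\sum_{t=s+1}^{s+d_s(i)}\big(\ell_t(i)+\mathbb 1\{d_t(i)>\beta\}\big)&\text{otherwise.}\end{cases}$$
The numbers $h_s$ are deterministic and depend only on $i$ and $\beta$. Each round $t$ appears in at most $\beta$ of the inner sums, so
$$\sum_{s=1}^Th_s\le L_i+2\Phi_i(\beta).\tag{13}$$
This proves the last claim. ∎

### A.3 Proof of Theorem 3

Let $\theta=1/(16\ln T)$, so that every offset equals $\varepsilon=1/(\theta^2T)$. Let $\alpha_j=2^j\sqrt T$. At level $j$ we have $\varphi_a''(w)=\alpha_jw^{-3/2}$, so
$$(w+\varepsilon)^2\psi_a''(w)\ge\sqrt{T\varepsilon}=1/\theta.$$
Thus (2) holds. Also $J\le\log_2T+2\le T$, so $n\le T^2$, and Lemma 1 fails with probability at most $1/T$. Its right side is nonnegative and its left side is at most $T$. It therefore holds in expectation with an extra additive $1$.

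Apply it with $u$ concentrated on $a^\star=(i,j)$. We bound each term.

*The comparator's estimate.* By Lemma 2, $\mathbb E[G(a^\star)]\le L_i+2\Phi_i(\beta_j)$.

*The initial divergence.* At level $j'$, the initial weights lie between $64^{-j'}/(2K)$ and $64^{-j'}/K$. The entropy part of $\mathrm{Br}(u,x_1)$, together with $\langle u,\kappa\rangle$, equals
$$\kappa_j\ln\frac1{x_1(a^\star)}+\langle\kappa,x_1\rangle\le\kappa_j\ln(2K\cdot64^j)+2\kappa_0.$$
The Bregman divergence of $w\mapsto-4\alpha\sqrt w$ between $v$ and $w$ is at most $2\alpha\sqrt w+2\alpha v/\sqrt w$. So the remaining part of $\mathrm{Br}(u,x_1)$ is at most
$$2\sqrt{KT}\sum_{j'\ge0}4^{-j'}+2\cdot16^j\sqrt{2KT}\le6\cdot16^j\sqrt{KT}\le6\beta_j\ln(2K).$$

*The second-order term.* Suppose $A_s$ has level $j'$. Since $g_s\bar x_s\le1$ and $g_s\le2/p_s(A_s)$,
$$\frac{g_s^2}{\psi''_{A_s}(\bar x_s)}\le\frac{g_s^2\bar x_s^{3/2}}{\alpha_{j'}}\le\frac{\sqrt{g_s}}{\alpha_{j'}}\le\frac1{\alpha_{j'}}\sqrt{\frac2{p_s(A_s)}}.$$
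By Cauchy–Schwarz, the conditional expectation of the right side is at most $\sum_{j'}\sqrt{2K}/\alpha_{j'}\le3\sqrt{K/T}$. The total over all rounds is at most $3\sqrt{KT}$.

*The offsets.* We have $\mathbb E[G(a)]\le2T$ and $\beta_a\le16T$ for every $a$. So the last sum in Lemma 1 has expectation $O(n/\theta^2)=O(K\ln^3T)$.

Combining these bounds with (1) shows that, for every level $j$,
$$\mathbb E[R_T(i)]=O\Big(|U|+\frac D{\beta_j}+\beta_j\big(\ln(2K)+j\big)+K\ln^3T\Big).$$

It remains to choose $j$. We may assume $D<\infty$. Let $\Lambda=\ln(2K+D/B^2)\ge1$ and $b=\sqrt{D/\Lambda}$. If $b>T$, the theorem is trivial. Otherwise take the least $j$ with $\beta_j\ge b$, so that $D/\beta_j\le\sqrt{D\Lambda}$.

- If $j=0$, then $\beta_0\ln(2K)\le B+\ln(2K)\le2B$.
- If $j\ge1$, then $\beta_j\le16b$ and $16^{j-1}\le b/\beta_0\le\sqrt D\ln(2K)/B$. Hence $j=O(\Lambda)$, and $\beta_j(\ln(2K)+j)=O(\sqrt{D\Lambda})$.

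Since $\Lambda=O(\ln(K+D/B^2))$, the theorem follows. ∎

### A.4 Proof of Theorem 4

Split the first $mb$ rounds into $m$ blocks of length $b$. For $\sigma\in\{-1,1\}^m$, give arm 2 the loss $(1-\sigma_k)/2$ throughout block $k$. All other losses equal $1/2$.

No loss of arm 2 from block $k$ arrives before the last draw of that block. So the expected number $N_k$ of plays of arm 2 in block $k$ depends only on $\sigma_1,\dots,\sigma_{k-1}$. Let $F(\sigma)=\frac12\sum_k\sigma_kN_k$ and $S(\sigma)=\sum_k\sigma_k$. On instance $\sigma$,
$$\mathbb E[R_T(1)]=-F,\qquad\mathbb E[R_T(2)]=\frac b2S-F.$$
By assumption, $Y=F+B$ is nonnegative for every $\sigma$. Let $\mathbb E_0$ denote expectation over a uniform $\sigma$. Then $\mathbb E_0[F]=0$, so $\mathbb E_0[Y]=B$. Let $R$ be the maximum of $\frac b2S-Y$ over $\sigma$. Some instance has $\mathbb E[R_T(2)]\ge R$, and we bound $R$ in two ways.

First, Khintchine's inequality gives $\mathbb E_0|S|\ge\sqrt{m/2}$. Since $B\le e^{-3}b\sqrt m$,
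$$\mathbb E_0\Big[\Big(\frac b2S-Y\Big)_+\Big]\ge\frac b4\sqrt{\frac m2}-B\ge\frac{b\sqrt m}8.$$
Hence $R\ge b\sqrt m/8$.

Second, draw the signs independently with mean $\mu=\sqrt{\Lambda/m}\le1$. The likelihood ratio with respect to the uniform distribution has second moment $(1+\mu^2)^m\le e^\Lambda$ under $\mathbb E_0$. By Cauchy–Schwarz, the expectation of $\sqrt Y$ under the new distribution is at most $\sqrt{Be^\Lambda}=\sqrt{b\sqrt m}$.

By Markov's inequality, $Y\le4b\sqrt m$ with probability at least $1/2$. By Chebyshev's inequality, $S\ge\sqrt{m\Lambda}-2\sqrt m$ with probability at least $3/4$. Some $\sigma$ satisfies both, so $R\ge b\sqrt m\,(\sqrt\Lambda/2-5)$.

Finally, $\max\{1/8,\ \sqrt\Lambda/2-5\}\ge\sqrt\Lambda/82$, and $b\sqrt m\ge\sqrt{dT/2}$. ∎

### A.5 Proof of Theorem 5

Let $\theta=1/(16\iota)$ and $\lambda=4\iota$. Then $\kappa_a\varepsilon_a=1/\theta$, which implies (2). Also $\lambda/\varepsilon_a=\kappa_a/4$. There are at most $\log_2\sqrt{T/K}+2$ levels, so $n\le3\sqrt{KT}$.

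Fix a copy $a=(i,j)$ and drop it from the notation $z_t,e_t,\kappa,\varepsilon$. Let $Z_t=\sum_{s<t\le s+e_s}z_s$, which is determined before the draw in round $t$. Each of the following inequalities fails with probability at most $e^{-\lambda}$:
$$\sum_tz_t\le\sum_tc_t(a)+\frac\kappa4,$$
$$\sum_tz_t\min\Big\{\frac{Z_t}\kappa,1\Big\}\le2\sum_t\frac{Z_t}\kappa+\frac\kappa4,\qquad\sum_t\frac{z_te_t}\kappa\le2\sum_t\frac{e_t}\kappa+\frac\kappa4.$$
The first is Lemma 10. The other two follow from Lemma 9, since their summands lie in $[0,1/\varepsilon]$ and $\mathbb E_t[z_t]\le1$.

These inequalities hold for all copies, together with the event $\mathcal E$ of Appendix A.1, with probability at least $1-n(T+3)e^{-4\iota}\ge1-\delta$. Assume that they do.

Since $z_s/\kappa\le1/(\kappa\varepsilon)=\theta$, we have $z_s/\kappa\le X_s(a)$. So $Z_t/\kappa\le1/2$ on $\mathcal E$. Also $\sum_tZ_t\le\sum_sz_se_s$. The second and third inequalities therefore give
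$$\frac1\kappa\sum_tz_tZ_t\le4\sum_t\frac{e_t}\kappa+\frac{3\kappa}4.$$
Substituting this and the first inequality into (3),
$$G(a)\le\sum_tc_t(a)+16\sum_t\frac{e_t}\kappa+4\kappa\le L_i+2\Psi_i(\beta_j)+4\kappa.$$
The first inequality also gives $\varepsilon_aG(a)\le2\varepsilon_aT+2\lambda$ for every copy.

Now apply Lemma 1 with $u$ concentrated on $(i,j)$. We have
$$\mathrm{Br}(u,x_1)+\langle u,\kappa\rangle\le\kappa_j\ln(2K\cdot4^j)+2\kappa_0=O(\iota\beta_j).$$
For a settled play of copy $a$, the second-order term is $g_s^2\bar x_s/\kappa_a\le g_s/\kappa_a\le\varepsilon_ag_s$. So the last two sums in Lemma 1 are at most
$$\sum_a\Big(4\varepsilon_aT+4\lambda+\frac2\theta\Big)=O(\iota\sqrt{KT}).$$
Hence $R_T(i)=O(\iota\sqrt{KT}+\iota\beta_j+\Psi_i(\beta_j))$ for all $i$ and $j$.

For $\beta\le T$, choose the least $j$ with $\beta_j\ge\beta$. Then $\beta_j\le2\beta+\beta_0$ and $\Psi_i(\beta_j)\le\Psi_i(\beta)$. For $\beta>T$, the claim is trivial. The last statement follows by taking $\beta=\max\{1,\sqrt{D_i/\iota}\}$. ∎

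### A.6 Proof of Theorem 6

We may assume $\beta\le T$. Let $\theta=1/(16\ln T)$ and $\Gamma=n\ln T=O(K\ln^2T)$. Condition (2) holds in every run, because $w^2\psi_a''(w)\ge1/\gamma_k\ge1/\theta$.

Condition on the history at the start of run $k$, and let $P_k$ be its set of rounds. As in Appendix A.3, Lemma 1 holds in expectation with an extra additive $1$. Let $j$ be the least level with $\beta_j\ge\beta$, so that $\beta_j\le2\beta+K/\gamma_k$. Let $a^\star=(i,j)$, let $\mathbf 1_{a^\star}$ be its indicator vector, and take
$$u=\Big(1-\frac1T\Big)\mathbf 1_{a^\star}+\frac1Tx_1.$$
We have $x_1(a^\star)\ge2^{-j}/(2K)$ and $\langle\kappa,x_1\rangle\le J\kappa_0=64n/\gamma_k$. The terms of Lemma 1 are bounded as follows.

- By (12) and $\mathbb E[G(a)]\le2T$, we have $\mathbb E\langle u,G\rangle\le\mathbb E\sum_{t\in P_k}h_t+2$.
- By convexity, the entropy part of $\mathrm{Br}(u,x_1)$, together with $\langle u,\kappa\rangle$, is at most $\kappa_j\ln(2K\cdot2^j)+2\langle\kappa,x_1\rangle=O(\beta\ln T+\Gamma/\gamma_k)$.
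- The log-barrier part of $\mathrm{Br}(u,x_1)$ is
$$\frac1{\gamma_k}\sum_a\Big(\frac{u(a)}{x_1(a)}-1-\ln\frac{u(a)}{x_1(a)}\Big)\le\frac1{\gamma_kx_1(a^\star)}+\frac\Gamma{\gamma_k}\le2\beta_j+\frac\Gamma{\gamma_k}.$$
- Each second-order term is at most $\gamma_kg_s^2\bar x_s^2\le\gamma_kc_s$. By the halting rule, their sum is at most $\Gamma/\gamma_k+1$.
- The last sum in Lemma 1 equals $n/\theta\le\Gamma/\gamma_k$.

Therefore, conditionally on the start of the run,
$$\mathbb E\sum_{t\in P_k}c_t\le\mathbb E\sum_{t\in P_k}h_t+O\Big(\frac\Gamma{\gamma_k}+\beta\ln T\Big).$$

Let $C=\sum_{t=1}^Tc_t\le T$. If run $k\ge1$ is started, then $C\ge\Gamma/\gamma_{k-1}^2$. So there are $O(\ln T)$ runs, and the sum of $\Gamma/\gamma_k$ over them is at most $2\Gamma/\gamma_0+4\sqrt{\Gamma C}$.

The sets $P_k$ partition $[T]$, and the numbers $h_t$ do not depend on the run. Summing over runs and using (13) and Jensen's inequality,
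$$\mathbb E[C]\le L_i+2\Phi_i(\beta)+O\Big(\sqrt{\Gamma\,\mathbb E[C]}+\Gamma\ln T+\beta\ln^2T\Big).$$
Solving this quadratic inequality in $\sqrt{\mathbb E[C]}$ gives
$$\mathbb E[C]-L_i=O\Big(\sqrt{\Gamma L_i}+\Gamma\ln T+\beta\ln^2T+\Phi_i(\beta)\Big).$$
Since $R_T(i)\le C-L_i$, the theorem follows. ∎

## Appendix B: Omitted details for Section 4

We prove Theorem 7. For the analysis, continue the settlements after round $T$, with no new plays, until none is pending.

Each update has the form $x'(\pi,j)=x(\pi,j)\exp\big((\nu-v_s(\pi,j))/\kappa_j\big)$, where $\nu\ge0$ as in Lemma 8. So at any moment,
$$x(\pi,j)=x_1(\pi,j)\exp\big((Z-V(\pi,j))/\kappa_j\big),\tag{14}$$
where $V$ is the sum of the vectors $v_s$ settled so far and $Z$ is nondecreasing over time.

The three-point identity, $1-e^{-w}\le w$, and $\langle x,v_s\rangle\le1$ give
$$\langle x-u,v_s\rangle\le\mathrm{Br}(u,x)-\mathrm{Br}(u,x')+\frac{g_s}{\kappa_{j_s}}.\tag{15}$$

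### B.1 The probability of an arm does not halve

Fix a level $j$, and write $b=\beta_j$, $\kappa=\kappa_j$ and $\varepsilon=\varepsilon_j$. Note that $b\le2T$. In this appendix, define vectors over the experts by
$$z_t(\pi)=\mathbb 1\{j_t=j\}\,\xi_t^\pi(I_t)/y_t\quad\text{for }t\in[T],$$
and $z_t=0$ for other $t$. Then $0\le z_t(\pi)\le1/\varepsilon$ and $v_t(\pi,j)\le2z_t(\pi)$. Moreover,
$$\mathbb E_t\big[\mathbb 1\{I_t=i\}z_t(\pi)\big]\le\xi_t^\pi(i),\qquad\text{and hence}\qquad\mathbb E_t[z_t(\pi)]\le1.\tag{16}$$

Also fix a round $s$ and an arm $i$ with $\sum_\pi\xi_s^\pi(i)>0$. At any moment, define
$$w(\pi)=\xi_s^\pi(i)\,e^{-V(\pi,j)/\kappa},\qquad M=\sum_\pi w(\pi),\qquad q=w/M.$$
Both $w$ and $M$ are nonincreasing over time. Let $w_t,M_t,q_t$ be the values at the start of round $t$, with the initial values used for $t\le1$. We write $q_t^{s,i}$ when the dependence on $(s,i)$ matters. Since the advice is fixed in advance, $q_t$ is determined before the draw in round $t$, even when $t<s$.

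Let $\mathcal E'$ be the event that, for all such $j,s,i$ and all integers $t$,
$$\sum_{t'=t-b}^{t+b}\langle q_{t-b},z_{t'}\rangle\le7b.$$
By (16) and Lemma 9 with $\lambda=8\ln T=b\varepsilon$, each inequality fails with probability at most $T^{-8}$. For each $(j,s,i)$, at most $T+2b\le5T$ values of $t$ give a nonempty sum. So $\mathcal E'$ fails with probability at most $5T^{-4}$.

We claim that on $\mathcal E'$, for all integers $t$,
$$q_t\le2q_{t-b}\qquad\text{and}\qquad M_{t+b+1}\ge M_t/2.\tag{17}$$
Both statements are trivial for $t\le-b$, and we use induction on $t$. The second statement at $t-b$ gives $M_t\ge M_{t+1}\ge M_{t-b}/2$. Since $w_t\le w_{t-b}$, the first statement at $t$ follows. The plays settled between the starts of rounds $t$ and $t+b+1$ were drawn in rounds $t-b,\dots,t+b$. Hence
$$1-\frac{M_{t+b+1}}{M_t}\le\frac2\kappa\sum_{t'=t-b}^{t+b}\langle q_t,z_{t'}\rangle\le\frac{28b}\kappa<\frac12.$$
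This proves (17).

Now suppose $(I_s,j_s)=(i,j)$. Let $x$ and $M$ be the values just before $s$ is settled, and let $r_s=Y_s(x)/y_s$. Since $x_1(\pi,j)$ does not depend on $\pi$, equation (14) gives
$$r_s\ge M/M_s.\tag{18}$$
On $\mathcal E'$, the right side is at least $1/2$. Thus every play satisfies $c_s=\langle x,v_s\rangle+\varepsilon_{j_s}g_s$.

### B.2 The bias of the comparator

Keep the level $j$ fixed, and fix an expert $\pi^\star$. Define the deterministic set
$$W(s,i)=\Big\{t\in[T]\setminus\{s\}:\ t+e\in[s,\,s+\bar e_s(i,j)]\text{ for some }e\in\{0,1,2,4,\dots,b\}\Big\}.$$
It lies in $[s-b,s+b]$, and its size is at most $(\bar e_s(i,j)+1)(\log_2b+2)$. If $(I_s,j_s)=(i,j)$, it contains every play of level $j$ that is settled while $s$ is pending.

On $\mathcal E'$, inequalities (17) and (18) give
$$(1-r_s)_+\le\frac2\kappa\sum_{t\in W(s,i)}\langle q_s^{s,i},z_t\rangle\le\frac4\kappa\sum_{t\in W(s,i)}\langle q_{s-b}^{s,i},z_t\rangle.$$
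By (11), it follows that on $\mathcal E'$,
$$\sum_sv_s(\pi^\star,j)\le\widehat V:=\sum_{s,i}\mathbb 1\{I_s=i\}\,z_s(\pi^\star)\Big(c_s(i,j)+\frac8\kappa\sum_{t\in W(s,i)}\langle q_{s-b}^{s,i},z_t\rangle\Big).$$

For $t\in W(s,i)$, the rounds $s$ and $t$ are distinct, and the distribution $q_{s-b}^{s,i}$ is determined before either draw. Applying (16) first to the later round and then to the earlier one gives
$$\mathbb E\Big[\mathbb 1\{I_s=i\}\,z_s(\pi^\star)\,\langle q_{s-b}^{s,i},z_t\rangle\Big]\le\xi_s^{\pi^\star}(i).$$
We also have $c_s(i,j)\le\ell_s(i)+\mathbb 1\{d_s(i)>b\}$ and $\bar e_s(i,j)\le2\min\{d_s(i),b\}$. Therefore
$$\mathbb E[\widehat V]\le L_{\pi^\star}+O\Big(\big(\Psi_{\pi^\star}(b)+T/b\big)\ln T\Big).\tag{19}$$

### B.3 Proof of Theorem 7

Let $u$ be concentrated on $(\pi^\star,j)$. Then $\mathrm{Br}(u,x_1)\le\kappa_j\ln(2N\cdot4^j)+2\kappa_0=O(\beta_j\ln(NT))$. Summing (15) and using $g_s\le2/y_s$, we obtain on $\mathcal E'$
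$$\sum_sc_s\le\widehat V+\mathrm{Br}(u,x_1)+\sum_s\Big(\varepsilon_{j_s}+\frac1{\kappa_{j_s}}\Big)\frac2{y_s}.$$
The right side is always nonnegative, and the failure of $\mathcal E'$ adds at most $1$ to the expected cost. The expectation of the last sum is at most
$$2KT\sum_{j'}\Big(\varepsilon_{j'}+\frac1{\kappa_{j'}}\Big)=O\Big(\frac{KT\ln T}{\beta_0}\Big).$$
Together with (19), this gives, for every level $j$,
$$\mathbb E[R_T(\pi^\star)]=O\Big(\frac{KT\ln T}{\beta_0}+\beta_j\ln(NT)+\Psi_{\pi^\star}(\beta_j)\ln T\Big).$$

For $\beta\le T$, take the least $j$ with $\beta_j\ge\beta$. Then $\beta_j\le2\beta+\beta_0$, and the choice of $\beta_0$ gives the first claim. For $\beta>T$, the claim is trivial.

Taking $\beta=\max\{1,\sqrt{D_{\pi^\star}\ln T/\ln(NT)}\}$ gives the second claim, up to an additive $O(\ln(NT))$. This term can be dropped, because the regret is at most $T$ and $\min\{T,\ln(NT)\}\le\sqrt{T\ln(NT)}$. ∎

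## Appendix C: Concentration inequalities

Both lemmas are standard, and the second is a form of the implicit exploration bound of Neu (2015).

**Lemma 9.** *Let $X_1,\dots,X_T\in[0,b]$, where $X_t$ is determined once the draw in round $t$ is made. For any $\lambda>0$, with probability at least $1-e^{-\lambda}$,*
$$\sum_tX_t\le2\sum_t\mathbb E_t[X_t]+b\lambda.$$

*Proof.* Since $e^w\le1+2w$ on $[0,1]$, we have $\mathbb E_t[e^{X_t/b}]\le e^{2\mathbb E_t[X_t]/b}$. So $\exp\big(\sum_t(X_t-2\mathbb E_t[X_t])/b\big)$ has expectation at most $1$. Apply Markov's inequality. ∎

**Lemma 10.** *In Algorithm 1 with $P=[T]$, fix a copy $a$ with $\varepsilon_a>0$. For any $\lambda>0$, with probability at least $1-e^{-\lambda}$,*
$$\sum_tz_t(a)\le\sum_tc_t(a)+\lambda/\varepsilon_a.$$

*Proof.* Let $w_t=\mathbb 1\{A_t=a\}\,\varepsilon_ac_t(a)/p_t(a)$. Since $c_t(a)\le1$, we have $\varepsilon_az_t(a)\le w_t/(1+w_t)\le\ln(1+w_t)$. Hence
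$$\mathbb E_t\big[e^{\varepsilon_az_t(a)}\big]\le1+\varepsilon_ac_t(a)\le e^{\varepsilon_ac_t(a)}.$$
Apply Markov's inequality as in Lemma 9. ∎
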